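# The interpolation threshold of wide fully connected committee machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider fitting $n$ random labels at Gaussian points of $\mathbb R^D$ by a fully connected two-layer network with $m$ hidden units. The hidden weights are arbitrary unit vectors, the output weights all equal $a/\sqrt m$, and the output bias is free. The activation is Lipschitz, with linear odd part and nonzero second Hermite coefficient; examples are ReLU, GELU and softplus. We let $n,D\to\infty$ with $n/(mD)\to\alpha$, and then $m\to\infty$.

We determine the limit of the minimum training error by an explicit variational formula, which vanishes if and only if $\alpha$ is at most a threshold $\alpha_*$. The limit equals the ground state energy of the Gaussian system of equations that Montanari and Subag proposed as a rough proxy for such networks.

The main step is to show that correlations between hidden units do not help. It rests on a general inequality: a Parisi-type functional of measures on Euclidean space is subadditive under convolution. For output weights of mixed signs, we prove only that the formula is an upper bound on the training error.

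## 1 Introduction

Let $(z_i,y_i)$, $i\le n$, be i.i.d., with $z_i\sim\mathsf N(0,I_D)$ independent of $y_i\sim\mathrm{Unif}(\{+1,-1\})$. Given $a>0$ and signs $s_1,\dots,s_m$, define

$$f(z;b,W)=b+\frac a{\sqrt m}\sum_{j=1}^m s_j\,\sigma(w_j\cdot z),\qquad \widehat R_{\min}=\min_{b\in\mathbb R,\ w_j\in\mathbb S^{D-1}}\frac1{2n}\sum_{i=1}^n\big(y_i-f(z_i;b,W)\big)^2. \tag{1}$$

When all $s_j=1$, this is the fully connected (soft) committee machine. We write $\alpha=\lim n/(mD)$ for the number of samples per parameter.

To study problems of this kind, Montanari and Subag [MS23] introduced the Nonlinear random Equations Model (NEM). It consists of $n$ i.i.d. Gaussian equations on one sphere, with covariance $\xi(x\cdot x')$. In Section 6.4 of their paper they associate a function $\xi$ to a network. They discard the linear part of $\sigma$, treat the output as Gaussian, drop all covariances between distinct units, and give all units the same overlap. They present this covariance matching as an approximation, and do not expect it to be asymptotically exact. Indeed, a minimizer can correlate its units, and this changes the law of the output at leading order.

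This leaves three questions.

**Q1** How many random labels can a wide network fit, and what is its minimum error beyond that point?

**Q2** Does the NEM give the right answer?

**Q3** Can the network gain from correlating its units?

We answer them for committee machines whose activation satisfies Assumption A below, when $D\to\infty$ before $m\to\infty$.

**Threshold.** The error $\widehat R_{\min}$ converges to an explicit $u_*(\alpha,\xi)$, which vanishes exactly for $\alpha\le\alpha_*(\xi)$. No orthogonality of the weights and no replica symmetry is assumed.

**Covariance matching.** The value $u_*(\alpha,\xi)$ is also the ground state energy of the matched NEM. For the Gaussian process with the full covariance of the nonlinear part of the network, this identity holds at every fixed $m$.

**Subadditivity.** In a hierarchical Gaussian field, suitably compensated, a sum of two independent vectors has free energy at most the sum of their free energies. This answers Q3 in the negative.

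The capacity of committee machines has long been studied by the replica method, mostly for classification [BHS92, EKT+92, MZ95]. Rigorous memorization results determine the necessary width up to constant or logarithmic factors [Bau88, BELM20, MZ22]. For the NEM, [MS23] proves upper and lower bounds on the threshold, and [MS26] determines the threshold for Lipschitz algorithms. Non-rigorous predictions appear in [Urb23, KD24].

The closest rigorous results are the recent free energy formulas for a single spherical perceptron [Ope26] and for multi-species spherical spin glasses [CM26a]; see also [CM26b]. Our problem differs in that many vectors share the same disorder and choose their own Gram matrix. We borrow the auxiliary cascade from Mourrat [Mou21], and our use of convexity in the order parameter is related to [CIM26, CM26a, CM26b].

Section 2 states the main results. Section 3 proves subadditivity, and Section 4 solves the Gaussian model. The remaining proofs are in the appendices.

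### Definitions and notations

Let $\sigma_\ell$ be the coefficients of $\sigma$ in the orthonormal Hermite basis.

**Assumption A.** The function $\sigma$ is Lipschitz, $\sigma(x)-\sigma(-x)$ is linear, and $\sigma_2\neq0$.

This assumption is in force throughout. For $q\in[-1,1]$ and $R\in[-1,1]^{m\times m}$, set

$$K(q)=a^2\sum_{\ell\ge2}\sigma_\ell^2q^\ell,\qquad \xi=1+K,\qquad \mathcal K(R)=\frac1m\sum_{j,l}K(R_{jl}).$$

Then $K$ is even, nonnegative and convex, and $K'(1)<\infty$. The function $\xi$ is the one in [MS23, Eq. (78)].

The matrix $W$ has rows $w_j$, and $\mathrm{St}(m,D)=\{W:WW^{\mathsf T}=I_m\}$. A *kernel* is a bounded positive semidefinite function. A *path* is a nondecreasing function $r:[0,1]\to[0,\infty)$, continuous at $1$. We put

$$\zeta_r(s)=\mathrm{Leb}\{r\le s\},\qquad \Delta_r(s)=\int_s^{r(1)}\zeta_r .$$

Integrals of paths are over $[0,1]$, so $\Delta_r(0)=r(1)-\int r$. Gibbs averages are written $\langle\cdot\rangle$, and primes denote a second replica.

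## 2 The interpolation threshold

Let $\mathscr G$ be the set of continuous, concave, nonincreasing functions $\Gamma:[0,1]\to(0,\infty)$. For $\chi\in\{0,1\}$, define

$$\Lambda(t)=\xi'(t)\Gamma(t)+\int_t^1\xi''\Gamma,\qquad \mathsf D_\chi(\Gamma)=\frac1{\chi+\Lambda(0)}+\int_0^1\frac{\xi'(t)\,dt}{\chi+\Lambda(t)},$$

$$u_*(\alpha,\xi)=\frac12\sup_{\Gamma\in\mathscr G}\Big\{\mathsf D_1(\Gamma)-\frac1\alpha\int_0^1\frac{dt}{\Gamma(t)}\Big\},\qquad \alpha_*(\xi)=\inf_{\Gamma\in\mathscr G}\frac{\int_0^1dt/\Gamma(t)}{\mathsf D_0(\Gamma)}. \tag{2}$$

As $s\to\infty$ we have $s\mathsf D_1(s\Gamma)\uparrow\mathsf D_0(\Gamma)$. Hence $u_*\ge0$, with equality if and only if $\alpha\le\alpha_*$.

**Theorem 1.** *Let $\sigma$ satisfy Assumption A and let $a,\alpha,\varepsilon>0$. For every sufficiently large fixed $m$, the following hold with probability tending to one as $n,D\to\infty$ with $n/(mD)\to\alpha$.*

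*(a) For any choice of signs, $\widehat R_{\min}\le u_*(\alpha,\xi)+\varepsilon$.*

*(b) If all $s_j=1$, then $\widehat R_{\min}\ge u_*(\alpha,\xi)-\varepsilon$.*

*In particular, the training error of the committee machine tends to zero in this iterated limit if and only if $\alpha\le\alpha_*(\xi)$.*

The proof is in Appendix D. Large width is needed only to make the output Gaussian and to remove its linear part, as the next theorem shows.

**Theorem 2.** *Fix $m\ge1$. Let $F_1,\dots,F_n$ be i.i.d. centered Gaussian processes on $(\mathbb S^{D-1})^m$ with covariance $1+\mathcal K(WW'^{\mathsf T})$. If $n/(mD)\to\alpha$, then $\min_W\|F(W)\|^2/(2n)\to u_*(\alpha,\xi)$ in probability.*

The point is that the limit does not depend on $m$. For $m=1$ the process is the NEM.

**Remark 2.1.** Let $E_\star^2=\inf_\Gamma\int\Gamma^{-1}\int\xi''\Gamma$. This is the Parisi formula for the squared ground state of the spherical spin glass with covariance $K$. Using $\Lambda\ge\xi'\Gamma$ in (2) gives

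$$\frac{E_\star^2}{1+E_\star^2}\le\alpha_*\le E_\star^2.$$

Taking $\Gamma=1-t+\delta$ with $\delta\downarrow0$ also gives $\alpha_*\le1$.

For ReLU, $\xi''(t)=a^2/(2\pi\sqrt{1-t^2})$, so $(\xi'')^{-1/2}$ is concave. Hence $E_\star=\int\sqrt{\xi''}\approx0.478\,a$, and $\alpha_*/a^2$ tends to a constant close to $0.228$ as $a\to0$.

**Proof technique.** We trade each equation for a linear hierarchical field, at a price that increases with the variance of the output. By subadditivity, correlated units gain no more from this field than independent ones. Since $K\ge0$, they also have at least as much variance. In the other direction, a chaos estimate shows that orthogonal units gain as much as independent ones.

## 3 A subadditivity inequality

### 3.1 Cascades

Let $r$ be a step path, equal to $r_l$ on $[u_l,u_{l+1})$, where $0=u_0<\dots<u_{k+1}=1$. Let $(v_\gamma)_{\gamma\in\mathbb N^k}$ be the Ruelle cascade with parameters $u_1,\dots,u_k$. Write $r_{\gamma\gamma'}=r_l$ when $\gamma,\gamma'$ branch at depth $l$.

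Given a kernel $Q$ and a finite measure $\mu$, let $Y$ be a centered Gaussian field with covariance $r_{\gamma\gamma'}Q(x,x')$. Define

$$\Psi(r;Q,\mu)=\mathbb E\log\sum_\gamma v_\gamma\int\exp\Big(Y_\gamma(x)-\tfrac12\Delta_r(0)Q(x,x)\Big)\mu(dx).$$

We use two standard facts; see [Pan13, Chapter 2] and [AC15]. Write $\tau=r(1)$ and $\zeta=\zeta_r$. Let $B_\gamma$ be Gaussian vectors with covariance $r_{\gamma\gamma'}I$, and let $h(y)=\log\int e^{y\cdot t}\nu(dt)$ for a compactly supported measure $\nu$.

**(C1)** We have $\mathbb E\log\sum v_\gamma e^{h(B_\gamma)}=\Phi(0,0)$, where

$$\partial_s\Phi+\tfrac12\big(\operatorname{tr}\nabla^2\Phi+\zeta|\nabla\Phi|^2\big)=0,\qquad \Phi(\tau,\cdot)=h.$$

Moreover,

$$\Phi(s,y)=\max_u\mathbb E\Big[h(X_\tau)-\tfrac12\int_s^\tau\zeta|u|^2\Big],\qquad dX=\zeta u\,dt+dB,\quad X_s=y.$$

Controls may be adapted to any filtration in which $B$ is a Brownian motion. The optimal control $u_t=\nabla\Phi(t,X_t)$ is a martingale.

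**(C2)** Under $\mathbb E\langle\cdot\rangle$, the array of branching depths has the same law as for the unweighted cascade. In particular, $r_{\gamma\gamma'}$ has distribution function $\zeta$. Given $r_{\gamma\gamma'}=s$, the vectors $B_\gamma,B_{\gamma'}$ are the endpoints of two optimal trajectories that agree until time $s$ and continue independently.

Fact (C2) also holds when the covariance of the increments depends on time. It implies that a single replica is independent of $r_{\gamma\gamma'}$. So, along an interpolation of paths or kernels, Gaussian integration by parts gives

$$\partial\Psi=\tfrac14\,\mathbb E\Big\langle\partial\big[r_{\gamma\gamma'}\big(Q(x,x)+Q(x',x')-2Q(x,x')\big)\big]\Big\rangle. \tag{3}$$

Thus $\Psi$ is Lipschitz in $r\in L^1$, which defines it for all paths, and Lipschitz in $Q\in L^\infty$. Adding a kernel to $Q$ cannot decrease $\Psi$, and adding a constant leaves it unchanged.

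### 3.2 The inequality

For a measure on $\mathbb R^N$, write $\Psi(r;\mu)$ when $Q$ is the scalar product.

**Theorem 3.** *For every path $r$ and all nonzero, finite, compactly supported measures $\mu_1,\mu_2$ on $\mathbb R^N$,*

$$\Psi(r;\mu_1*\mu_2)\le\Psi(r;\mu_1)+\Psi(r;\mu_2).$$

*Proof.* We may assume that $r$ is a step path. Put $\nu_i(dt)=e^{-\Delta_r(0)|t|^2/2}\mu_i(dt)$.

For $\vartheta\in[0,\tau]$, let $B^1_\gamma$ and $B^2_\gamma$ each have covariance $r_{\gamma\gamma'}I$, with cross-covariance $(r_{\gamma\gamma'}\wedge\vartheta)I$. The two noises coincide until time $\vartheta$ and have independent increments afterwards. Set $\kappa(\vartheta)=\int_0^\vartheta\zeta$ and

$$\psi(\vartheta)=\mathbb E\log\sum_\gamma v_\gamma\iint e^{B^1_\gamma\cdot t_1+B^2_\gamma\cdot t_2-\kappa(\vartheta)\,t_1\cdot t_2}\,\nu_1(dt_1)\nu_2(dt_2).$$

Then $\psi(\tau)$ is the left side of the inequality. By (C1), $\psi(0)$ is the right side. Outside finitely many $\vartheta$, integration by parts and (C2) give

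$$\psi'(\vartheta)=(1-\zeta(\vartheta))\,\mathbb E\langle t_1\cdot t_2\rangle-\mathbb E\langle\mathbf 1_{r_{\gamma\gamma'}>\vartheta}\,t_1\cdot t_2'\rangle=\mathbb E\big\langle\mathbf 1_{r_{\gamma\gamma'}>\vartheta}\,(t_1\cdot t_2-t_1\cdot t_2')\big\rangle.$$

Condition on $r_{\gamma\gamma'}=s>\vartheta$ and on the state at time $s$. It suffices to prove

$$\mathbb E[t_1\cdot t_2]\le\mathbb Et_1\cdot\mathbb Et_2 \tag{4}$$

for the optimally controlled system started from this state. Its two noises are now independent.

If $\kappa=0$, the system factorizes and (4) is an equality. Otherwise, let $\pi$ be the terminal Gibbs measure on $(t_1,t_2)$, with marginals $\pi_1,\pi_2$. By the Gibbs variational principle, the optimal value is

$$\mathbb E\Big[\sum_{i=1}^2\Big(X^i_\tau\cdot\langle t_i\rangle_{\pi_i}-\tfrac12\int_s^\tau\zeta|u^i|^2\Big)-\kappa\langle t_1\cdot t_2\rangle_\pi-\mathrm{KL}(\pi\,\|\,\nu_1\otimes\nu_2)\Big].$$

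Take two independent copies of the whole optimal system. Keep $(B^1,u^1,\pi_1)$ from the first and $(B^2,u^2,\pi_2)$ from the second. This gives an admissible control, and we use the product of the two marginals as a trial measure.

The expectation of the sum over $i$ is unchanged. The expected entropy cost does not increase, because $\mathrm{KL}(\pi_1\|\nu_1)+\mathrm{KL}(\pi_2\|\nu_2)\le\mathrm{KL}(\pi\|\nu_1\otimes\nu_2)$. The interaction becomes $-\kappa\,\mathbb Et_1\cdot\mathbb Et_2$. Optimality of the original control now gives (4). ∎

**Remark 3.1.** If $\zeta\in(0,1)$ is constant on $[0,\tau)$, Theorem 3 reads $h_\zeta(X_1+X_2+Z)+h_\zeta(Z)\le h_\zeta(X_1+Z)+h_\zeta(X_2+Z)$. Here $h_\zeta$ is the Rényi entropy, $Z$ is an isotropic Gaussian vector, and the three vectors are independent. The Shannon case is classical [Mad08].

## 4 The Gaussian committee machine

Fix $\beta>0$. For i.i.d. centered Gaussian processes $F_i$ with kernel $Q$, let

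$$\mathcal F_n(Q,\mu)=\mathbb E\log\int e^{-\beta\|F(x)\|^2/2}\mu(dx).$$

Below, $q$ ranges over paths with $q(1)<1$, and $c$ over paths with $c(1)\le v$. Define

$$l_q(t)=\int_t^1\zeta_q,\qquad S(q)=\frac12\int_0^1\Big(\frac1{l_q(t)}-\frac1{1-t}\Big)dt,$$

$$\lambda_c(s)=\frac1\beta+\int_s^v\zeta_c,\qquad V_v(c)=-\frac12\int_0^v\frac{ds}{\lambda_c(s)},\qquad g_c(s)=\int_0^{s\vee 0}\lambda_c^{-2},$$

$$U_v(r)=\sup_c\Big\{V_v(c)-\frac12\int r\,(v-c)\Big\},\qquad \mathcal P_\beta=\inf_q\big\{S(q)+\alpha V_{\xi(1)}(\xi\circ q)\big\}.$$

**Lemma 4.1.**

*(a) If $r=g_c\circ c$, then $c$ attains the supremum in $U_v(r)$. If $p(u)=\int_0^{q(u)}l_q^{-2}$, then $q$ minimizes $\tilde q\mapsto S(\tilde q)-\frac12\int p\tilde q$.*

*(b) $U_v(r)$ is nonincreasing in $v$.*

*(c) $-\mathcal P_\beta/(\alpha\beta)\to u_*(\alpha,\xi)$ as $\beta\to\infty$.*

The next proposition evaluates $\Psi$ for one unit and bounds it for $m$ orthogonal units.

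**Proposition 4.2.** *Let $\Psi_K(r)=\inf_q\{S(q)+\frac12\int r\,(K(1)-K(q))\}$. Fix $m$. As $D\to\infty$, uniformly over paths bounded by a constant:*

*(a) $\Psi\big(Dr;K(w\cdot w'),\mathrm{Unif}(\mathbb S^{D-1})\big)=D\Psi_K(r)+o(D)$.*

*(b) $\Psi\big(Dr;m\mathcal K(WW'^{\mathsf T}),\mathrm{Unif}(\mathrm{St}(m,D))\big)\ge mD\Psi_K(r)-o(D)$.*

The last ingredient relates equations to linear fields.

**Proposition 4.3.** *Let $Q,Q'$ be kernels with constant diagonal $v>0$.*

*(a) For every path $r$, $\mathcal F_n(Q,\mu)\le\Psi(nr;Q,\mu)+nU_v(r)+o(n)$.*

*(b) If $Q\le Q'$ pointwise, then $\mathcal F_n(Q,\mu)\ge\mathcal F_n(Q',\mu)-o(n)$.*

*These error terms are uniform in $Q,Q',\mu$.*

*(c) Let $Q$ be the kernel of a continuous Gaussian process on a compact space, and let $\mu$ be a probability measure. Set $Q^{(L)}(x,x')=L^{-1}\sum_{k\le L}Q(x_k,x_k')$. For every integer $A\ge2$,*

$$\liminf_{L\to\infty}\frac1L\mathcal F_{AL}(Q^{(L)},\mu^{\otimes L})\ge\inf_{r\le\beta^2v}\big\{\Psi(Ar;Q,\mu)+AU_v(r)\big\}.$$

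These three statements are proved in Appendices A, B and C. Together with Theorem 3 they give matching bounds.

**Corollary 4.4.** *Fix $m$ and let $n/(mD)\to\alpha$.*

*(a) Fix $\varsigma\ge0$. Let $P$ be an orthogonal projection, let $Q=\varsigma+\mathcal K(WPW'^{\mathsf T})$, and let $\mu\le\mathrm{Unif}((\mathbb S^{D-1})^m)$. If $Q(W,W)\ge\xi(1)$ $\mu$-almost everywhere, then $\mathcal F_n(Q,\mu)\le mD\,\mathcal P_\beta+o(D)$, uniformly in $P$ and $\mu$.*

*(b) For any signs, let $Q=1+m^{-1}\sum_{j,l}s_js_lK(w_j\cdot w_l')$. There are probability measures $\mu$ on $\mathrm{St}(m,D)$ with $\mathcal F_n(Q,\mu)\ge mD\,\mathcal P_\beta-o(D)$.*

*Proof.* (a) Fix $q$, and put $c=\xi\circ q$ and $r=g_c\circ c$, with diagonal $\xi(1)$. Split the space into finitely many slices $v-\delta<Q(W,W)\le v$, with $v\ge\xi(1)$. By the variance bound in Lemma A.1, it suffices to treat one slice.

On that slice, add the kernel $d(W)d(W')$, where $d(W)^2=v-Q(W,W)$. This makes the diagonal constant, and changes $\mathcal F_n$ and $\Psi$ by $O(\delta n)$. Proposition 4.3(a) and Lemma 4.1(b) then bound the free energy of the slice by

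$$\Psi(nr;Q,\mu)+nU_{\xi(1)}(r)+O(\delta n)+o(n).$$

We next enlarge $\mu$ to the uniform measure and replace $P$ by $I$. By (3), the second change cannot decrease $\Psi$, because $w^{\otimes\ell}\mapsto(Pw)^{\otimes\ell}$ is an orthogonal projection.

Now $m\mathcal K$ is the kernel of $\sum_jt(w_j)$, where $t(w)=(a\sigma_\ell w^{\otimes\ell})_{\ell\ge2}$. This is a sum of $m$ independent vectors. Theorem 3 applies after truncating $K$, and (3) removes the truncation. With Proposition 4.2(a), we obtain

$$\limsup\frac{\mathcal F_n(Q,\mu)}{mD}\le\Psi_K(\alpha r)+\alpha U_{\xi(1)}(r)\le S(q)+\alpha V_{\xi(1)}(c).$$

The last step uses Lemma 4.1(a). Minimize over $q$.

(b) Fix a large $M$, and put $L=\lfloor D/M\rfloor$ and $A=\lfloor\alpha mM\rfloor+1$. Let $\mu$ be the law of $W=L^{-1/2}(W_1,\dots,W_L,0)$, with blocks i.i.d. uniform on $\mathrm{St}(m,M)$.

Since $K$ is nonnegative and convex,

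$$Q(W,W')\le1+L^{-1}\sum_k\mathcal K(W_kW_k'^{\mathsf T}).$$

Both sides have diagonal $\xi(1)$. Also $n\le AL$ for large $D$, and $\mathcal F_n$ decreases in $n$. Propositions 4.3(b), 4.3(c) and 4.2(b) therefore give

$$\liminf\frac{\mathcal F_n(Q,\mu)}{mD}\ge\inf_r\big\{\Psi_K(\alpha r)+\alpha U_{\xi(1)}(r)\big\}-o_M(1).$$

For each $q$ in the definition of $\Psi_K$, use $c=\xi\circ q$ in $U_{\xi(1)}$. This shows that the infimum is at least $\mathcal P_\beta$. Let $M\to\infty$ slowly. ∎

*Proof of Theorem 2.* For any probability measure, the minimum of $\|F\|^2/2$ is at most $-\beta^{-1}\log\int e^{-\beta\|F\|^2/2}$. The upper bound follows from Corollary 4.4(b) and Lemmas A.1 and 4.1(c).

For the lower bound, use Dudley's inequality and Gaussian concentration. With high probability, $\|F(W)-F(W')\|\le C_m\sqrt{\eta n}$ whenever $\max_j|w_j-w_j'|\le\eta$. Such a neighborhood of the minimizer has measure at least $(\eta/3)^{mD}$. Apply Corollary 4.4(a), then let $\beta\to\infty$ and $\eta\to0$. ∎

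## 5 Discussion

For the committee machines considered here, covariance matching gives the exact minimum training error. The formula (2) allows any amount of replica symmetry breaking, yet involves only one scalar function.

The experiments of [MS23] lie outside our assumptions. They use the ELU activation, balanced signs and a Frobenius norm constraint. Theorem 3 needs neither evenness nor equal signs. However, without them units can cancel and lower the output variance, and Lemma 4.1(b) then points the wrong way.

We leave open three questions: (i) Does Theorem 1(b) hold for mixed signs? (ii) Is exact interpolation possible for all $\alpha<\alpha_*$? (iii) How fast may $m$ grow with $D$?

## A Basic estimates

### A.1 Proof of Lemma 4.1

(a) We have $\lambda_c(s)-\lambda_{\tilde c}(s)=\int[(\tilde c-s)_+-(c-s)_+]$. Convexity of $1/x$ gives

$$\int_0^v\Big(\frac1{\lambda_{\tilde c}}-\frac1{\lambda_c}\Big)\ge\int_0^v\frac{\lambda_c-\lambda_{\tilde c}}{\lambda_c^2}=\int_0^1\!\int_{c(u)}^{\tilde c(u)}g_c(s)\,ds\,du\ge\int g_c(c)\,(\tilde c-c).$$

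This is the first claim. The same computation with $l_q$ gives the second.

(b) Given $v'\ge v$ and a path $c'\le v'$, put $c=(c'-v'+v)_+$. Then $\lambda_c(s)=\lambda_{c'}(s+v'-v)$, so $V_v(c)\ge V_{v'}(c')$. Also $v-c\le v'-c'$.

(c) The function $\Gamma=\beta l_q$ ranges over the concave nonincreasing functions that equal $\beta(1-t)$ near $1$. Integration by parts gives $\beta\lambda_{\xi\circ q}(\xi(t))=1+\Lambda(t)$. Therefore

$$-\frac{2\mathcal P_\beta}\beta=\sup_\Gamma\Big\{\alpha\mathsf D_1(\Gamma)-\int_0^1\Big(\frac1\Gamma-\frac1{\beta(1-t)}\Big)dt\Big\}.$$

Testing with $\Gamma\wedge\beta(1-t)$, for $\Gamma\in\mathscr G$, shows that this is at least $2\alpha u_*$.

Conversely, $\mathsf D_1(\Gamma)\le\mathsf D_1(\Gamma+\delta)+C\delta$. Since $\Gamma\le\beta(1-t)$, the integral is at least $\int(\Gamma+\delta)^{-1}-\beta^{-1}\log(1+\beta/\delta)$. Let $\beta\to\infty$ and then $\delta\to0$. ∎

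### A.2 Regularity of the free energy

Put $\ell_H(x)=(x^2/2)\wedge H$.

**Lemma A.1.** *Let $F_i$ be i.i.d. processes, not necessarily Gaussian, and let $Z=\int e^{-\beta\|F\|^2/2}d\mu$.*

*(a) $\mathbb E\langle|F_i|^k\rangle\le\sup_x\mathbb E|F_i(x)|^k$, and $\operatorname{Var}\log Z\le n\beta^2\sup_x\mathbb EF_1(x)^4$.*

*(b) Replacing $x^2/2$ by $\ell_H$ increases $\mathbb E\log Z$ by at most $n\beta\sup_x\mathbb E(F_1(x)^2/2-H)_+$.*

*(c) For kernels bounded by $v$, $|\mathcal F_n(Q,\mu)-\mathcal F_n(Q',\mu)|\le C_{\beta,v}\,n\|Q-Q'\|_\infty$.*

*(d) Add to Gaussian processes $F_i$ independent i.i.d. constants with second moment $\varsigma$. The resulting free energy is $\mathcal F_n(Q+\varsigma,\mu)+o(n)$.*

*Proof.* Let $\langle\cdot\rangle_0$ omit the $i$-th equation. By Chebyshev's association inequality, tilting by a decreasing function of $|F_i|$ lowers the mean of any increasing function of $|F_i|$. This gives the moment bound.

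By Jensen's inequality, $0\le-\log\langle e^{-\beta F_i^2/2}\rangle_0\le\beta\langle F_i^2\rangle_0/2$. The variance bound follows from Efron–Stein.

For (b), change one loss at a time and use the Jensen and association inequalities. Part (c) follows from Gaussian interpolation and (a).

For (d), rotational invariance shows that the free energy depends on the shift $h\in\mathbb R^n$ only through $\|h\|$. By the moment bound, its derivative is $O(\|h\|+\sqrt n)$. So $h$ may be replaced by a $\mathsf N(0,\varsigma I_n)$ vector. ∎

### A.3 Overlap arrays

A *cascade array* with step paths $c_1,c_2$ has off-diagonal entries $((c_1)_{\gamma\gamma'},(c_2)_{\gamma\gamma'})$, for leaves sampled from one cascade. For general paths it is defined as a limit in law. Its diagonal is constant.

We use Panchenko's ultrametricity and synchronization theorems in the following form [Pan13, Theorems 2.13–2.17 and 3.2], [Pan15].

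**Lemma A.2.** *For each $n$, consider a random finite measure and two kernels $Q_1,Q_2$ with unit diagonal. Tilt the measure by an independent Gaussian field with covariance*

$$n^{3/4}\sum_{i+j\ge1}4^{-i-j}\eta_{ij}^2\,Q_1^iQ_2^j.$$

*Suppose the logarithm of the total mass has variance $O(n)$, uniformly for $\eta_{ij}\in[0,3]$. Draw the $\eta_{ij}$ independently and uniformly from $[1,2]$. Then there are sets of $\eta$, of probability tending to one, along which every limit law of the joint overlap array is a cascade array.*

Perturbed free energies below are averaged over $\eta$. The perturbation changes them by $O(n^{3/4})$. In our applications the variance condition follows from Lemma A.1, Gaussian concentration and the invariance of cascades.

We also use the continuity of cavity functionals in the law of the overlap array [Pan13, Theorem 1.3]. Its proof replaces Gibbs averages by averages over finitely many replicas. It applies to the factors $e^{-\beta F_i^2/2}$ as well, since the bounds in Lemma A.1 and its proof give uniform integrability. Such functionals can therefore be evaluated on cascades with step paths.

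## B Linear fields: Proof of Proposition 4.2

By (3) and the compactness of bounded paths in $L^1$, we may fix a step path $r$ and assume that $K$ is a polynomial.

For constant diagonal $v$, write $\Psi^\circ=\Psi-\frac v2\int r$. This is the free energy when the field is compensated by half its variance. All fields in B.1 and B.2 are compensated in this way.

For compensated fields, a pointwise larger covariance gives a smaller free energy. An independent field that depends only on $\gamma$, with path $h$, contributes $-\frac12\int h$.

### B.1 The linear kernel

Talagrand [Tal06, Proposition 3.1] proved that, for the uniform measure on the sphere,

$$\lim_D\frac{\Psi^\circ(Dp;w\cdot w')}D=\frac12\inf_{b>\Delta_p(0)}\Big\{\int_0^{p(1)}\frac{ds}{b-\Delta_p(s)}+b-1-\log b-p(1)\Big\}.$$

At the minimizer, the function $t(s)=\int_0^s(b-\Delta_p)^{-2}$ satisfies $t(p(1))=1-1/b$. Put $q=t\circ p$. Comparing derivatives and terminal values gives $l_q(t(s))=1/(b-\Delta_p(s))$. It follows that

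$$p(u)=\int_0^{q(u)}l_q^{-2},\qquad 2S(q)=\int_0^{p(1)}\frac{ds}{b-\Delta_p(s)}-\log b.$$

Integration by parts gives $\int pq=p(1)-b+1$. So Lemma 4.1(a) yields

$$\lim_D\frac{\Psi^\circ(Dp;w\cdot w')}D=\min_q\Big\{S(q)-\frac12\int pq\Big\}. \tag{5}$$

### B.2 One unit

Put $\theta(x)=xK'(x)-K(x)$. By convexity,

$$K(R)+\theta(x)\ge K'(x)R. \tag{6}$$

For the upper bound we use Guerra's comparison [Gue03]. For any step path $q$, (6) gives

$$\Psi^\circ(Dr;K)-\frac D2\int r\theta(q)\le\Psi^\circ(DrK'(q);w\cdot w').$$

By (5), $\limsup\Psi^\circ(Dr;K)/D\le S(q)-\frac12\int rK(q)$.

For the lower bound we use the scheme of [ASS03]. The functional $\Psi^\circ$ is concave in the measure and invariant under rotations. It therefore suffices to bound it for the law of $L^{-1/2}(x_1,\dots,x_L,0)$, with $x_k$ i.i.d. uniform on $\mathbb S^{M-1}$ and $L=\lfloor D/M\rfloor$.

Let $\mathcal A_L$ be this free energy with path $LMr$. Perturb it as in Lemma A.2, with $n=L$, using the overlap $R$ and the kernel $r_{\gamma\gamma'}$. If $R_0$ is the overlap of a new block, then

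$$(L+1)K\Big(\frac{LR+R_0}{L+1}\Big)+\theta(R)=LK(R)+K'(R)R_0+O(1/L).$$

The covariance of the perturbation changes by $O(L^{-1/4})$. Hence

$$\mathcal A_{L+1}+\mathbb E\log\langle e^{Y'}\rangle_{L+1}=\mathcal A_L+\mathbb E\log\Big\langle\int e^{Y}dx_{L+1}\Big\rangle_L+o(1),$$

where $Y$ and $Y'$ have covariances $Mr_{\gamma\gamma'}K'(R)R_0$ and $Mr_{\gamma\gamma'}\theta(R)$.

Sum over $L$, shifting the index in the $Y'$ terms. By Lemma A.2 and (C2), $\liminf\mathcal A_L/(LM)$ is at least the infimum, over paths $\hat q\le1$, of

$$M^{-1}\Psi^\circ(MrK'(\hat q);x\cdot x')+\tfrac12\int r\theta(\hat q).$$

By (5) and (6), this is at least $\inf_q\{S(q)-\frac12\int rK(q)\}-o_M(1)$. Part (a) follows.

### B.3 Orthogonal units

We need a form of disorder chaos that uses only symmetry.

**Lemma B.1.** *Let $B$ be a standard Brownian motion in $\bigoplus_\ell(\mathbb R^D)^{\otimes\ell}$, where $\ell$ runs over a fixed finite set of even integers. Let $\Sigma(B)$ be an $O(D)$-equivariant function of its trajectory, with values in the positive semidefinite $D\times D$ matrices of trace one. If $B^1,B^2$ have a fixed correlation $\varrho\in[0,1)$, then $\mathbb E\operatorname{tr}\Sigma(B^1)\Sigma(B^2)\to0$ as $D\to\infty$.*

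*Proof.* Let $\Sigma_k$ be the projection of $\Sigma$ on the $k$-th Wiener chaos. The expectation equals $\sum_k\varrho^k\mathbb E\|\Sigma_k\|_F^2$, and $\sum_k\mathbb E\|\Sigma_k\|_F^2\le1$. Further,

$$\mathbb E\|\Sigma_k\|_F^2=\mathbb E\operatorname{tr}\Sigma\Sigma_k\le(\mathbb E\operatorname{tr}\Sigma_k^4)^{1/4}.$$

So it suffices to show that $\mathbb E\operatorname{tr}\Sigma_k^4\le C_k/D$.

The integrand of $\Sigma_k$ is an invariant tensor. By Weyl's first fundamental theorem, it is a combination of perfect matchings of its indices. Thus $\Sigma_k$ is a sum of boundedly many terms $N$. Each term is a graph with $k$ vertices of even degree, $e$ internal edges and two free legs, weighted by a function $h$ of the $k$ times. Normalized matchings are asymptotically orthonormal, which bounds the weight of each term.

If the two legs are matched to each other, then $N$ is the identity times a scalar of second moment $O(1/D)$. The bound then follows from hypercontractivity.

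Otherwise $\|h\|_2^2\le CD^{-e-2}$. Expand $\mathbb E\operatorname{tr}(NN^{\mathsf T})^2$ by Wick's formula. There are four copies of the graph, joined cyclically by four linking edges. Each pairing joins vertices of different copies, and contributes at most $\|h\|_2^4D^{\#\mathrm{loops}}$.

A loop made of a single edge must be a linking edge. Hence there are at most $2e+4$ loops. Equality requires that every linking edge be a loop and that every other loop consist of two internal edges.

In that case each connected component of the first copy is paired into a single other copy. But the vertices carrying its two legs are paired into the second and the fourth copy. All degrees are even, so these vertices lie in one component, a contradiction.

There are therefore at most $2e+3$ loops, and the contribution is $O(1/D)$. The triangle inequality for the Schatten norm completes the proof. ∎

We now prove part (b). Apply (C1) to one unit, with features $t(w)$ and path $Dr$. Let $\pi$ be the terminal Gibbs measure. Since $u$ is a martingale and $u_\tau=\langle t\rangle_\pi$, the optimal value is

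$$\mathbb E\Big[B_\tau\cdot u_\tau+\tfrac12\int_0^\tau\zeta|u|^2-\mathrm{KL}(\pi\,\|\,\mathrm{Unif})\Big]. \tag{7}$$

For $j\le m$, let $(u^j,\pi_j)$ be the optimal system driven by $B^j=\sqrt\varrho\,B+\sqrt{1-\varrho}\,\tilde B^j$, with independent $\tilde B^j$. Draw $W$ from $\bigotimes_j\pi_j$.

Apply Lemma B.1 to $\Sigma=\langle ww^{\mathsf T}\rangle_\pi$. It shows that $W$ is within $o(1)$, in $L^2$, of $O(W)=(WW^{\mathsf T})^{-1/2}W$. The map $O$ sends the uniform product measure to $\mathrm{Unif}(\mathrm{St}(m,D))$.

In the $m$-unit problem driven by $B$, use the control $\bar u=\sum_ju^j$ and the trial measure $\bigotimes_j\pi_j$. The function $w\mapsto X_\tau\cdot t(w)$ has Lipschitz constant $O(D)$ in $L^2$. Indeed, the drift has norm $O(D)$, and the Gaussian tensors have injective norm $O(\sqrt{\tau D})=O(D)$. Replacing $O(W)$ by $W$ thus costs $o(D)$. The value is at least

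$$\mathbb E\Big[B_\tau\cdot\bar u_\tau+\tfrac12\int_0^\tau\zeta|\bar u|^2-\sum_j\mathrm{KL}(\pi_j\,\|\,\mathrm{Unif})\Big]-o(D).$$

Since $K\ge0$, we have $|\bar u|^2\ge\sum_j|u^j|^2$. Also $\mathbb E\,B_\tau\cdot u^j_\tau=\sqrt\varrho\,\mathbb E\,B^j_\tau\cdot u^j_\tau$, and the latter expectation is $O(D)$. So the value is at least $m$ times (7), minus $C(1-\sqrt\varrho)mD+o(D)$.

On $\mathrm{St}(m,D)$, the compensation in $\Psi$ is exactly $m$ times that of one unit. Let $\varrho\uparrow1$. ∎

## C Equations: Proof of Proposition 4.3

All measures in this appendix are perturbed as in Lemma A.2, after normalizing the kernels. Put $\rho(x,x')=\beta^2F(x)\cdot F(x')/n$.

**Lemma C.1.** *Fix $k\ge2$. Suppose that, for the system with $n-k$ equations, the array $Q$ converges to a cascade array with path $c$. Put $r=g_c\circ c$.*

*(a) Each of the last $k$ equations changes the free energy by $V_v(c)+o(1)$.*

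*(b) For the full system, the array $Q$ has the same limit, and $\mathbb E\langle(\rho(x,x')-g_c(Q(x,x')))^2\rangle\to0$.*

*(c) $\rho(x,x)$ converges in $L^2$ to a constant $\bar\rho$, which satisfies $\bar\rho(v+1/\beta)-\beta v=\int rc$.*

*Proof.* By continuity, we compute on a cascade. A new equation is $B_\gamma$ plus a noise of variance $v-c(1)$, which is integrated with exponent one. The equation in (C1), with terminal condition $-\beta y^2/2$ at time $v$, has the solution

$$\Phi(s,y)=-\frac{y^2}{2\lambda_c(s)}-\frac12\int_s^v\frac{dt}{\lambda_c(t)}.$$

This gives (a).

The optimal control satisfies $du=-dB/\lambda_c$, with $u_0=0$ and $u_v=-\beta F_i$. By (C2), the overlap array is unchanged. Given overlap $s$, the mean of $\beta^2F_i(x)F_i(x')$ is $\mathbb Eu_s^2=g_c(s)$, and distinct equations are conditionally independent.

Expand the square in (b) and use the exchangeability of the equations. The diagonal terms are $O(1/n)$ by Lemma A.1(a), and the remaining terms cancel in the limit. The same argument shows that $\rho(x,x)$ concentrates.

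Finally, Gaussian integration by parts gives

$$\mathbb E\langle F_i^2\rangle=v-\beta v\,\mathbb E\langle F_i^2\rangle+\beta\,\mathbb E\langle Q(x,x')F_i(x)F_i(x')\rangle.$$

Multiplying by $\beta$ yields the identity in (c). ∎

**Part (a).** We may assume that $r$ is a step path. Let $Y^1,\dots,Y^n$ be independent fields with covariance $r_{\gamma\gamma'}Q$ on one cascade. Replace the terms $-\beta F_i^2/2$, one at a time, by $Y^i_\gamma-\Delta_r(0)v/2$. This interpolates between $\mathcal F_n(Q,\mu)$ and $\Psi(nr;Q,\mu)$.

Each replacement lowers the free energy by

$$\mathbb E\log\langle e^{-\beta F_i^2/2}\rangle_0-\mathbb E\log\langle e^{Y^i-\Delta_r(0)v/2}\rangle_0,$$

where $\langle\cdot\rangle_0$ omits the $i$-th term. This quantity is bounded.

By Lemma A.2 and (C2), the array $(Q,r_{\gamma\gamma'})$ converges along subsequences to a cascade array with paths $(c,r)$, for some $c$. The displayed quantity then converges to $V_v(c)-\frac12\int r(v-c)\le U_v(r)$. The argument applies to any sequence of $i,Q,\mu$, so the bound is uniform.

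**Part (b).** Along $Q_s=(1-s)Q+sQ'$, the derivative of the perturbed free energy is

$$-\tfrac n2\,\mathbb E\big\langle\rho(x,x')\,(Q'-Q)(x,x')\big\rangle+O(n^{3/4}).$$

By Lemmas A.2 and C.1(b), the negative part of $\rho(x,x')$ vanishes in mean. So the derivative is at most $o(n)$.

**Part (c).** We bound the increment from $L$ to $L+1$ blocks. The change in the perturbation costs $O(L^{-1/4})$. Pass to a subsequence as in Lemma C.1, with $n=A(L+1)$ and $k=A$. Adding the $A$ equations contributes $AV_v(c)+o(1)$.

Adding a block replaces $F$ by $(\sqrt L\,F+\tilde F)/\sqrt{L+1}$, where $\tilde F$ depends only on the new block. The exponent changes by

$$\frac{A\rho(x,x)}{2\beta}-\frac{\beta\|\tilde F\|^2}{2(L+1)}+Y,\qquad Y=-\frac{\beta\sqrt L}{L+1}\,F\cdot\tilde F.$$

By the uniform law of large numbers, the second term tends to $-A\beta v/2$. Given $F$, the field $Y$ is Gaussian, with covariance $\frac{AL}{L+1}\rho(x,x')Q(x_{L+1},x'_{L+1})$.

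By Lemma C.1, the compensated field $Y-A\bar\rho v/2$ contributes $\Psi(Ar;Q,\mu)-\frac{Av}2\int r$ in the limit. The remaining constants sum to $\frac A2\int rc$. Jensen's inequality bounds the logarithm below by uniformly integrable variables, so Fatou's lemma applies.

The limit inferior of the increment is therefore at least

$$\Psi(Ar;Q,\mu)+A\Big[V_v(c)-\frac12\int r(v-c)\Big]=\Psi(Ar;Q,\mu)+AU_v(r),$$

where the equality is Lemma 4.1(a). Here $r\le\beta^2v$. Averaging over $L$ completes the proof. ∎

## D Universality: Proof of Theorem 1

Absorb $a$ into $\sigma$ and the mean of $\sigma$ into $b$. Then $\sigma(x)=\sigma_1x+\varphi(x)$, with $\varphi$ even and centered. Constants $C$ do not depend on $m$ or $D$. We write $o_m(1)$ for terms that vanish as $m\to\infty$, and $\|\cdot\|_p$ for the $L^p$ norm in $z$.

### D.1 Gaussian approximation

For a matrix $B$ with rows $|b_j|\le1$, define

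$$X_B(z)=\frac1{\sqrt m}\sum_js_j\,\mathbb E_G\,\varphi\Big(b_j\cdot z+\sqrt{1-|b_j|^2}\,G\Big),\qquad \kappa(B)=\frac{\|BB^{\mathsf T}\|_F^2}m,$$

where $G\sim\mathsf N(0,1)$. Then $f=b+\ell_W\cdot z+X_W$, with $\ell_W=\sigma_1m^{-1/2}\sum_js_jw_j$. Also

$$\mathbb E\,X_BX_{B'}=m^{-1}\sum_{j,l}s_js_lK(b_j\cdot b_l').$$

Hence $\|X_B\|_2^2\le\|\varphi\|_2^2\,\kappa(B)$. If all $s_j=1$, we also have $\|X_B\|_2^2\ge\sigma_2^2\kappa(B)$.

When $\kappa$ is bounded, we may therefore replace $\varphi$ by an even centered function with bounded second derivative. The resulting $L^2$ error is arbitrarily small, uniformly in $m$. For such a function, $\nabla^2X_B=m^{-1/2}B^{\mathsf T}JB$, with $J$ diagonal and bounded. Applying the Gaussian Poincaré inequality in $L^4$ twice, we get

$$\|\nabla^2X_B\|_F\le C\sqrt{\kappa(B)},\qquad \|X_B\|_4+\|\nabla X_B\|_4\le C\sqrt{\kappa(B)}. \tag{8}$$

In particular, the variables $X_B^2$ with $\kappa(B)\le C$ are uniformly integrable for the original $\varphi$.

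The next lemma follows the replacement method of [MSa22].

**Lemma D.1.** *Fix $\beta$, $H$ and a finite measure on parameters. Suppose that the residual is within $o_m(1)$ in $L^2$, uniformly, of $h-X_B$. Assume that $h$ does not depend on the parameters and is independent of the process $X_B$. Assume also that $\kappa(B)\le C$ and $\|B\|_{\mathrm{op}}^2\le2m^{1/3}$.*

*Replace the residual by $h-\mathcal X_B$, where $\mathcal X$ is an independent Gaussian process with the covariance of $X$. Then the expected free energy with loss $\ell_H$ changes by $o_m(1)\,n$.*

*Proof.* Replace one sample at a time, and approximate the logarithm by a polynomial on $[e^{-\beta H},1]$. It then suffices to prove asymptotic joint normality of any fixed number of the variables $X_B$.

After smoothing, a fixed linear combination $X$ of them has $\|\nabla^2X\|_{\mathrm{op}}\le Cm^{-1/6}$ and $\|\nabla X\|_4\le C$. By Chatterjee's inequality [Cha09, Theorem 2.2], its total variation distance to the matching Gaussian is at most $Cm^{-1/6}/\operatorname{Var}X$. The case of vanishing variance is trivial. ∎

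### D.2 Proof of part (a)

For $W\in\mathrm{St}(m,D)$, put

$$\bar w=m^{-1}\sum_js_jw_j,\qquad \tilde w_j=\frac{w_j-s_j\bar w}{\sqrt{1-1/m}}.$$

The $\tilde w_j$ are unit vectors, and $\ell_{\tilde W}=0$. The matrices $\tilde W\tilde W^{\mathsf T}$ and $\tilde WW^{\mathsf T}$ differ from $I$ by $O(1/m)$ in each entry. Hence $\|f(\cdot\,;0,\tilde W)-X_W\|_2^2=O(1/m)$.

Use the measure of Corollary 4.4(b). Lemma D.1, with $h=y$, together with Lemma A.1(b) and (d), shows that the free energy of these networks is at least $mD(\mathcal P_\beta-o_m(1))$. By concentration, with high probability,

$$\widehat R_{\min}\le-\frac{\mathcal P_\beta}{\alpha\beta}+o_m(1).$$

Lemma 4.1(c) concludes the proof. ∎

### D.3 Proof of part (b)

Now all $s_j=1$. Let $\Theta_R=\{(b,W):\|f\|_2\le R\}$. On this set, $|b|$, $|\ell_W|$ and $\kappa(W)$ are bounded.

**Step 1: an a priori bound.** Consider a network with training error at most $u_*$. With high probability, every such network has $|b|\le C\sqrt m$.

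On this range, symmetrization, contraction and concentration bound the difference between the empirical and population $L^1$ norms by $C\sqrt{mD/n}$. Thus $\|f\|_1\le C$.

Apply the Ornstein–Uhlenbeck operator $T$ with correlation $1/2$. The function $Tf$ is a network with a smooth activation. By (8) and $\sigma_2\ne0$,

$$\|Tf\|_4\le C\big(|b|+|\ell_W|+\sqrt{\kappa(W)}\big)\le C\|Tf\|_2.$$

Hölder's inequality gives $\|Tf\|_2\le C\|Tf\|_1\le C$. So, with high probability, all these networks lie in $\Theta_{R/2}$, for some $R$ independent of $m$.

**Step 2: positive temperature.** Define

$$Z_H=\int_{\Theta_R}\exp\Big(-\beta\sum_i\ell_H\big(y_i-f(z_i;b,W)\big)\Big)\,db\,dW,$$

with respect to the uniform probability on $[-R,R]\times(\mathbb S^{D-1})^m$.

Given $(b,W)\in\Theta_{R/2}$, draw $b'$ and each $w_j'$ uniformly within distance $\eta$ of $b$ and $w_j$. Put $\varrho=1-\eta^2/2$ and $\kappa_\ell=m^{-1}\sum_{j,l}(w_j\cdot w_l)^\ell$. As $D\to\infty$, with probability tending to one over this draw,

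$$\|f-f'\|_2^2\le\eta^2+\sum_{\ell\ge1}\sigma_\ell^2\big[(1-\varrho^\ell)^2\kappa_\ell+1-\varrho^{2\ell}\big]+o(1).$$

We have $\sigma_1^2\kappa_1\le R^2$, and $\kappa_\ell\le\kappa(W)$ for $\ell\ge2$. So the right side vanishes with $\eta$, uniformly in $m$.

By symmetrization, contraction, Dudley's inequality and concentration, the empirical $L^1$ norm of $f-f'$ is at most $\|f-f'\|_1+C\sqrt\eta$. This holds with high probability for all pairs of networks within distance $\eta$. Since $\ell_H$ is Lipschitz, we obtain, with high probability,

$$\widehat R_{\min}\ge\min\Big\{u_*,\ -\frac{\log Z_H}{\beta n}-\omega_H(\eta)-\frac{C\log(3/\eta)}\beta\Big\}. \tag{9}$$

Here $\omega_H(\eta)\to0$ as $\eta\to0$, uniformly in $m$.

**Step 3: isolating the non-Gaussian part.** Let $(b,W)\in\Theta_R$. The eigenvalues $\lambda$ of $W^{\mathsf T}W$ satisfy $\sum\lambda^2\le Cm$. By the pigeonhole principle, there is $t\in[m^{1/4},m^{1/3}]$ such that

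$$\sum_{t<\lambda\le t\log m}\lambda^2=o_m(1)\,m.$$

Let $\Pi$ be the projection on the span of $\ell_W$ and of the eigenvectors with $\lambda>t$. Put $B=W\Pi^\perp$. Then

$$\operatorname{rank}\Pi\le C\sqrt m,\qquad \|B\|_{\mathrm{op}}^2\le t,\qquad \|W\Pi\|_F^2=o_m(1)\,m. \tag{10}$$

For bounded $J$, we claim that $\|(W\Pi)^{\mathsf T}JB\|_F^2=o_m(1)\,m$. Split $\Pi$ into three parts.

- The eigenvalues above $t\log m$ sum to at most $Cm/(t\log m)$, so they contribute at most $Cm/\log m$.
- The eigenvalues in $(t,t\log m]$ contribute $o_m(1)\,m$, by Hölder's inequality for the Schatten 4-norm.
- The one remaining direction contributes at most $Ct^2$.

For smooth $\varphi$, the claim says that $\|\Pi\nabla^2X_W\Pi^\perp\|_F=o_m(1)$. Apply the Poincaré inequality in $\Pi z$ and then in $\Pi^\perp z$. Since $X_B=\mathbb E[X_W\mid\Pi^\perp z]$, we get

$$\big\|f-\mathbb E[f\mid\Pi z]-X_B\big\|_2=o_m(1). \tag{11}$$

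By approximation, this also holds for the original $\varphi$.

Up to a factor of two, (10) and (11) persist when $\Pi$ is moved by $m^{-2}$ in operator norm. We may thus take $\Pi$ from a net of size $\exp(CD\sqrt m\log m)$. In coordinates on the range of $\Pi$, the functions $\mathbb E[f\mid\Pi z]$ lie in a compact subset of $L^2$ that does not depend on $D$. Choose a finite $(1/m)$-net among them.

This covers $\Theta_R$ by $\exp(CD\sqrt m\log m)$ deterministic classes. On each class, $\Pi$ is fixed, and $f$ is within $o_m(1)$ of $h_0(\Pi z)+X_B$ for a single function $h_0$. The squares of these functions $h_0$ are uniformly integrable.

**Step 4: conclusion.** The logarithm of the integral over one class has bounded differences $\beta H$. By McDiarmid's inequality and a union bound, with high probability each of these logarithms exceeds its mean by at most $m^{-1/8}n$.

Fix a class, and apply Lemma D.1 with $h=y-h_0(\Pi z)$. Then remove the truncation by Lemma A.1(b). This costs $n\beta\delta(H)$, where $\delta(H)\to0$ uniformly in $m$. By Lemma A.1(d), we are left with the Gaussian model with kernel

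$$Q(W,W')=1+\mathbb Eh_0^2+\mathcal K(W\Pi^\perp W'^{\mathsf T}).$$

Because $K\ge0$, (10) gives

$$Q(W,W)\ge1+m^{-1}\sum_jK(|b_j|^2)\ge\xi(1)-o_m(1).$$

By Lemma A.1(c), we may add this $o_m(1)$ to the kernel. Corollary 4.4(a) then shows that, with high probability,

$$\frac1n\log Z_H\le\frac{\mathcal P_\beta}\alpha+\beta\delta(H)+o_m(1).$$

Insert this in (9). Choose $H$ large, then $\eta$ small, then $\beta$ large, and finally $m$ large. Lemma 4.1(c) gives $\widehat R_{\min}\ge u_*-\varepsilon$. ∎
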